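# On nearest neighbor classification of infinite Poisson point patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-nearest neighbor rule in the Hausdorff distance classifies Poisson processes consistently when their intensities are continuous and integrable. We ask how far integrability can be relaxed. For regular intensities of order $|z|^{-d}\log^\gamma(e/|z|)$, $\gamma\ge0$, on the unit ball of $\mathbb R^d$, there are three different sharp thresholds. The Besicovitch condition holds for every finite family of such classes if and only if $\gamma=0$. The rule with a prescribed number of neighbors is consistent for every family if and only if $\gamma\le1/3$. The rule with a validated number of neighbors is consistent for every family if and only if $\gamma\le1$. Stronger singularities, such as those of the jumps of stable processes, lie beyond all three thresholds.

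## 1. Introduction

Point patterns with infinitely many points in a bounded region arise in several applications. The jumps of a Lévy process of infinite activity, a common model for asset prices, form a Poisson process that accumulates at the origin. A stationary Poisson process observed on an unbounded region becomes a pattern of the same kind after an inversion. The closure of such a pattern is compact, so the Hausdorff distance and the $k$-nearest neighbor ($k$-NN) rule apply without modification.

Cholaquidis, Forzani, Llop and Moreno (2015) studied this rule for Poisson classes with continuous integrable intensities. They obtained consistency through the Besicovitch condition, following Cérou and Guyader (2006) and Forzani, Fraiman and Llop (2012). Their argument relies on each pattern being finite.

The general theory does not decide what happens for infinite Poisson patterns. The $k$-NN rule is consistent for *all* distributions on a complete separable metric space exactly when the space is sigma-finite dimensional in the sense of Nagata (Collins, Kumari and Pestov, 2020; Pestov, 2026). The counterexamples, which go back to Preiss (1979), are measures built for the purpose. Pestov (2026) also shows that the Besicovitch condition in probability is not sufficient for consistency. For a fixed distribution, Györfi, Pestov, Walk and Weiss (2026) give sufficient conditions in terms of balls of fixed mass. The closest sharp result concerns Gaussian measures on Hilbert space: Wang et al. (2026) prove that bounded functions are differentiated exactly when the number of covariance eigenvalues per dyadic interval is bounded.

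Here we determine how singular Poisson intensities may be before the Hausdorff $k$-NN rule breaks down. For regular intensities of order $|z|^{-d-\alpha}\log^\gamma(e/|z|)$, with $\alpha,\gamma\ge0$, the answer is the following.

| Property | Holds for every finite family of classes if and only if |
|---|---|
| Besicovitch condition | $\alpha=0$ and $\gamma=0$ |
| Consistency with prescribed $k_n$ | $\alpha=0$ and $\gamma\le1/3$ |
| Consistency with validated $k$ | $\alpha=0$ and $\gamma\le1$ |

The first line resembles the Gaussian criterion, with points per dyadic shell in place of eigenvalues. The other two describe ranges where differentiation fails and the rule still works. In particular, the Besicovitch condition is not necessary for consistency, even in probability and even for Poisson classes.

Section 2 sets up the model and Section 3 states the three theorems. Section 4 explains the thresholds and states the estimates behind them. Section 5 concludes. The proofs are collected in the Appendix.

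## 2. Definitions and preliminary results

### 2.1. Poisson processes with a singular point

Let $S$ be the closed unit ball of $\mathbb R^d$, $d\ge1$, and let $B(z,r)$ denote closed balls in $S$. For $\alpha,\gamma\ge0$ put
$$s(z)=\log(1/|z|),\qquad \ell(s)=e^{\alpha s}(1+s)^\gamma .$$

**Definition 1.** A positive $C^1$ function $\lambda$ on $S\setminus\{0\}$ belongs to $\mathcal I(\alpha,\gamma)$ if, for some $C$,
$$C^{-1}\le \frac{|z|^d\lambda(z)}{\ell(s(z))}\le C,\qquad |\nabla\log\lambda(z)|\le \frac C{|z|}.$$

The Lévy densities of variance gamma processes belong to $\mathcal I(0,0)$, and those of isotropic $\alpha$-stable processes to $\mathcal I(\alpha,0)$. An inverted stationary Poisson process has intensity in $\mathcal I(d,0)$.

We add the origin to every realization. The process then takes values in the space $\mathcal X$ of compact subsets of $S$ that contain $0$ and have no other accumulation point. This space is separable for the Hausdorff distance $d_H$, and its Borel $\sigma$-algebra is generated by the counting variables. Its closed balls are written $B_H(x,r)$. Sums and products over a pattern omit the origin.

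The *level* of a point, and the corresponding shells, are
$$g(z)=s(z)+\tfrac1d\log\ell(s(z)),\qquad D_j=\{j\le g<j+1\},\qquad D_j^*=D_{j-1}\cup D_j\cup D_{j+1}.$$
Thus $\lambda\asymp e^{dg}$, and the typical spacing of points in $D_j$ is $e^{-j}$. Let $d\mu=\lambda\,dz$ and $m_j=\mu(D_j)$. Since $1\le dg/ds\le C$, we have
$$|\nabla g|\le C/|z|,\qquad |z|\asymp e^{-j}m_j^{1/d}\ \text{ on }D_j,\qquad m_j\le Cm_l\ \text{ for } j\le l+1. \tag{1}$$
If $\alpha=0$, then $m_j\asymp(1+j)^\gamma$. If $\alpha>0$, then $m_j\ge ce^{cj}$. Throughout, $c$ and $C$ are positive nonrandom constants that may depend on the intensities.

### 2.2. Classification

Let $Y\in\{0,\dots,M\}$ have positive prior probabilities $p_a$. Given $Y=a$, let $X$ be Poisson with intensity $\lambda_a\in\mathcal I(\alpha,\gamma)$ and law $P_a$. Put $P=\sum_a p_aP_a$ and
$$\eta_a(x)=\mathbb P(Y=a\mid X=x),\qquad \eta_a(x,r)=\frac{p_aP_a(B_H(x,r))}{P(B_H(x,r))}.$$

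Given $n$ independent copies of $(X,Y)$, the $k$-NN rule returns the most frequent label among the $k$ patterns closest to $X$. Voting ties are broken in any fixed way. Distance ties have probability zero by Lemma 2. We write $L_n(k)$ for the conditional probability of error and $L^*$ for the Bayes error. A rule is *consistent* if its expected error tends to $L^*$.

The *Besicovitch condition* asks that, for every $a$ and $P$-almost every $x$,
$$\lim_{r\to0}\frac1{P(B_H(x,r))}\int_{B_H(x,r)}|\eta_a-\eta_a(x)|\,dP=0. \tag{2}$$

When comparing two classes, we call them $0$ and $1$, take $X\sim P_0$ and $d\mu=\lambda_0\,dz$, and set
$$h=\log\frac{\lambda_1}{\lambda_0},\qquad v_j=\int_{D_j}h^2d\mu,\qquad V_j=\sum_{l<j}v_l .$$
The function $h$ is bounded and $|\nabla h|\le C/|z|$. The log-likelihood ratio of the part of $X$ in $\{g<j\}$ is
$$\Lambda_j=\sum_{\xi\in X,\ g(\xi)<j}h(\xi)-\int_{\{g<j\}}(e^h-1)\,d\mu .$$
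Let $\mathcal L$ be the density of the part of $P_1$ that is absolutely continuous with respect to $P_0$. The next lemma is a form of the classical dichotomy for Poisson laws (Brown, 1971; see also Leskelä, 2024).

**Lemma 1.** *If $V_\infty<\infty$, then $P_0$ and $P_1$ are equivalent and $\Lambda_j\to\log\mathcal L$ almost surely. If $V_\infty=\infty$, they are singular and, almost surely, $\Lambda_j\le-cV_j$ for all large $j$.*

## 3. Main results

### 3.1. The Besicovitch condition

**Theorem 1.**

*(a) If $\alpha=\gamma=0$, then (2) holds for all $\lambda_0,\dots,\lambda_M\in\mathcal I(0,0)$.*

*(b) Otherwise, for every $\lambda_0\in\mathcal I(\alpha,\gamma)$ there is $\lambda_1\in\mathcal I(\alpha,\gamma)$, with $\lambda_1/\lambda_0\to1$ at the origin, for which the two-class problem has $L^*=0$ and, along deterministic radii $r_\nu\to0$,*
$$\eta_0(X,r_\nu)\to0\quad\text{in $P_0$-probability.}$$

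In (b) we have $\eta_0(X)=1$ almost surely under $P_0$, so (2) fails even in probability.

### 3.2. The $k$-NN rule with a prescribed number of neighbors

**Theorem 2.**

*(a) If $\alpha=0$ and $\gamma\le1/3$, the $k_n$-NN rule is consistent for all $\lambda_0,\dots,\lambda_M\in\mathcal I(0,\gamma)$, whenever $k_n\to\infty$ and $k_n/n\to0$.*

*(b) Otherwise, for every $\lambda_0\in\mathcal I(\alpha,\gamma)$ there is $\lambda_1\in\mathcal I(\alpha,\gamma)$, with $\lambda_1/\lambda_0\to1$ at the origin, for which the two-class problem has*
$$L^*=0,\qquad \limsup_{n\to\infty}\mathbb EL_n(k_n)\ge p_0$$
*for all priors and every nondecreasing sequence $k_n=o(n)$. Monotonicity is not needed if $\lambda_1$ may depend on the sequence.*

Along a subsequence of sample sizes, the rule in (b) misclassifies almost all of class $0$, however large its prior probability.

### 3.3. The $k$-NN rule with a data-driven number of neighbors

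Fix integers $\bar k_n$ with $\sqrt n\le\bar k_n=o(n)$. The *validated rule* uses a value $\hat k\le\bar k_n$ that minimizes the number of errors on an independent labeled sample of size $n$.

**Theorem 3.**

*(a) If $\alpha=0$ and $\gamma\le1$, the validated rule is consistent for all $\lambda_0,\dots,\lambda_M\in\mathcal I(0,\gamma)$.*

*(b) Otherwise, for every $\lambda_0\in\mathcal I(\alpha,\gamma)$ and $\epsilon>0$ there are $\lambda_1,\lambda_2\in\mathcal I(\alpha,\gamma)$ for which the three-class problem has, for all priors, $L^*<\epsilon$ and*
$$\mathbb P\big(\text{the $k$-NN rule is correct for at least one }k\le\bar k_n\ \big|\ Y=0\big)\to0 .$$

In (b) the lower limit of the error is therefore at least $p_0$ for any method of selecting $k\le\bar k_n$, even one that depends on the pattern to be classified.

## 4. Why are the thresholds 0, 1/3 and 1?

We start with an informal explanation. Two nearby points of $X$ can be matched by a single point of a Hausdorff neighbor. Where the spacing of points is a little larger than the radius, Hausdorff balls therefore favor the sparser class. This resembles the preference of nearest neighbors for the less dispersed class in high dimension (Hall, Marron and Neeman, 2005).

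Lowering the intensity on $D_j$ by a fraction $\epsilon$ adds about $\epsilon^2m_j$ to $V_\infty$. At radii of order $e^{-j}$, however, it changes the log-probability of the ball by about $\epsilon m_j$. Corrupting one scale thus costs about $1/m_j$ in information. For $\alpha=0$ this is $j^{-\gamma}$, and the three properties differ in how many scales must be corrupted.

- To defeat (2), one scale suffices. This is cheap if $\gamma>0$.
- For prescribed $k_n$, the neighbor radius is random and spreads over about $j^{(1-\gamma)/2}$ scales. Corrupting them is cheap if $\gamma>1/3$.
- A data-driven $k$ can choose among about $j$ scales. Corrupting them is cheap if $\gamma>1$.

The rest of this section makes these statements precise.

### 4.1. The probability of a Hausdorff ball

Fix $x\in\mathcal X$ and $r>0$, and let $x^r=\bigcup_{\xi\in x\cup\{0\}}B(\xi,r)$. Call $B(\xi,r)$ a *required ball* if $\xi\in x$ and $|\xi|>r$. There are finitely many of these.

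Let $\Pi\sim P_0$, and let $\mathcal H$ be the event that $\Pi$ meets every required ball. A point of $\Pi$ is *pivotal* if it is the only point of $\Pi$ in some required ball. Let $\pi$ be the mean measure of the pivotal points conditionally on $\mathcal H$, and define
$$\Gamma(f;x,r)=\int_{S\setminus x^r}f\,d\mu-\int f\,d\pi,\qquad \beta(u)=\frac u{e^u-1}\le e^{-u/2}.$$
We write $\pi_\theta$ and $\Gamma_\theta$ for the same objects under $d\mu_\theta=e^{\theta h}d\mu$, $0\le\theta\le1$.

**Lemma 2.**

*(a) $P_0(B_H(x,r))=e^{-\mu(S\setminus x^r)}\,\mathbb P(\mathcal H)>0$, and $d_H(x,\Pi)$ has no atoms.*

*(b) Given $\mathcal H$, a required ball $B$ contains exactly one point with probability at most $\beta(\mu(B))$. Moreover,*
$$\frac{d\pi}{d\mu}(z)\le\prod_{\text{required }B\ni z}\big(1-e^{-\mu(B)}\big)^{-1}.$$
*On a required ball $B$ disjoint from the others, $\pi=\mu/(e^{\mu(B)}-1)$.*

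*(c) We have*
$$\log\frac{P_1(B_H(x,r))}{P_0(B_H(x,r))}=-\int_0^1\Gamma_\theta(h;x,r)\,d\theta. \tag{3}$$
*If $h=-f\le0$, this quantity is at least each of*
$$\Gamma(f;x,r)-\tfrac12\int f^2d\mu\qquad\text{and}\qquad-\|f\|_\infty\,\#\{\xi\in x:|\xi|>r\}. \tag{4}$$

Identity (3) is an instance of the Margulis–Russo formula for Poisson processes (Last and Penrose, 2017, Chapter 19).

Fix a large integer $q_0$. In particular, when $r\le e^{-j-q_0}$, the $10r$-neighborhood of $D_j$ lies in $D_j^*$. Given a positive integer $K$, put $i'=i-K-q_0$, $J_i=[e^{-i-K},e^{-i+K}]$ and
$$\mathcal E_i=\sup_{r\in J_i}\left|\log\frac{P_1(B_H(X,r))}{P_0(B_H(X,r))}-\Lambda_{i'}\right| .$$

**Proposition 1.** *Let $\alpha=0$. For large $i$ we have $\mathcal E_i\le W_i+\epsilon_i$, where $\epsilon_i\to0$ almost surely, $W_i$ depends only on $X\cap\{g\ge i/3\}$, and*
$$\mathbb EW_i\le C\big(b_i+\sqrt{b_i}\big),\qquad b_i^2=i^\gamma\hat v_i,\qquad \hat v_i=\sum_je^{-c|j-i|}v_j .$$
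*The constants may depend on $K$.*

### 4.2. Corrupting many scales

Fix a smooth function $\chi\not\equiv0$, supported in $[0,1]$, with $0\le\chi\le1$. Put $\phi_j=\chi(g-j)$. For $A\subset[3,\infty)$, with sums over the integers in $A$, set
$$\psi_A=\sum_{j\in A}\frac{\log j}{m_j}\,\phi_j,\qquad \kappa(A)=\sum_{j\in A}\frac{(\log j)^2}{m_j}.$$
With the norm $\|f\|_*=\sup_z(|f(z)|+|z||\nabla f(z)|)$, we have
$$\int\psi_A^2\,d\mu\le\kappa(A),\qquad\|\psi_A\|_*\le C\kappa(A). \tag{5}$$

Let $A$ be a finite or infinite arithmetic progression of integers with difference $Q$. Call $\sigma$ *favorable* for $A$ if $q_0\le\sigma-j\le Q-Q^{2/3}$ for some $j\in A$.

**Proposition 2.** *Let $(\alpha,\gamma)\ne(0,0)$. For every sufficiently large $Q$ there are $c_Q,C_Q,j_Q>0$ such that, whenever $\min A\ge j_Q$,*
$$P_0\big(\Gamma(\psi_A;X,e^{-\sigma})\ge c_Q\log\sigma\ \text{ for all favorable }\sigma\big)\ge1-C_Q\,\kappa(A).$$

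### 4.3. The random radius

The $k$-NN rule uses a ball of probability about $e^{-t}$, where $t=\log(n/k)$. Locating its radius is a question about randomly centered small balls, of the kind studied for Gaussian measures by Dereich and Lifshits (2005).

For $\alpha=0$, put $G(\sigma)=d\sum_{\xi\in X}(\sigma-g(\xi))^+$. Define the integer $I_t$ and the numbers $\tau=\tau(t)$ and $w=w(t)$ by
$$G(I_t)\le t<G(I_t+1),\qquad\mathbb EG(\tau)=t,\qquad w=\max\{1,\tau^{(1-\gamma)/2}\}.$$

**Proposition 3.** *If $\alpha=0$, the following hold as $t\to\infty$.*

*(a) There is an integer $K$ such that, almost surely, for every class $a$,*
$$e^tP_a\big(B_H(X,e^{-I_t-K})\big)\to0,\qquad e^tP_a\big(B_H(X,e^{-I_t+K})\big)\to\infty .$$

*(b) For $R\ge2$, $\ \limsup P_0(|I_t-\tau|>Rw)\le C/R^2$.*

*(c) There are events $\Omega_t$ with $P_0(\Omega_t)\to1$ such that, for $\tau/2\le i\le2\tau$,*
$$P_0\big(\{I_t=i\}\cap\Omega_t\ \big|\ X\cap\{g\ge i/3\}\big)\le C/w .$$

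*If $\alpha>0$, then almost surely, for large $t$, every solution $\sigma$ of $P_0(B_H(X,e^{-\sigma}))=e^{-t}$ lies in $[c\log t,C\log t]$.*

## 5. Conclusions

The Hausdorff $k$-NN rule remains consistent beyond integrable intensities, up to the singularity $|z|^{-d}\log^{1/3}(e/|z|)$. For $0<\gamma\le1/3$, it is protected by the randomness of its radius, although the Besicovitch condition can fail. For $1/3<\gamma\le1$, validation is consistent for every family of classes and no prescribed sequence $k_n=o(n)$ is. These failures belong to the rule, since other classifiers are consistent in every separable metric space (Hanneke, Kontorovich, Sabato and Weiss, 2021).

Theorem 3(b) uses three classes, and we have not decided whether two suffice. Negative $\gamma$ and larger singular sets are not treated.

## Appendix

We use four standard facts about a Poisson process $\Pi$ with intensity measure $\mu$. The first three are in Last and Penrose (2017). The fourth follows from the classical Berry–Esseen inequality by infinite divisibility.

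- **Mecke:** $\mathbb E\sum_{z\in\Pi}F(z,\Pi)=\int\mathbb EF(z,\Pi\cup\{z\})\,d\mu(z)$.
- **Harris:** increasing events are positively correlated.
- **Poincaré:** $\operatorname{Var}F(\Pi)\le\int\mathbb E[F(\Pi\cup\{z\})-F(\Pi)]^2d\mu(z)$.
- **Berry–Esseen:** the standardized sum $\sum_{z\in\Pi}f(z)$ is within Kolmogorov distance $C\int|f|^3d\mu\,/(\int f^2d\mu)^{3/2}$ of the standard normal law.

### Proof of Lemma 1

The variable $\Lambda_j-\mathbb E\Lambda_j$ is a sum of independent centered variables with variances $v_0,\dots,v_{j-1}$. Also,
$$-\mathbb E\Lambda_j=\int_{\{g<j\}}(e^h-1-h)\,d\mu\asymp V_j .$$
If $V_\infty<\infty$, then $\Lambda_j$ has a finite limit. Otherwise, $\sum_jv_j/(1+V_{j+1})^2<\infty$ and Kolmogorov's strong law give $\Lambda_j-\mathbb E\Lambda_j=o(V_j)$.

The likelihood ratio martingale $e^{\Lambda_j}$ converges to $\mathcal L$. This gives singularity in the second case and $P_0\ll P_1$ in the first. Exchanging the classes gives equivalence. ∎

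### Proof of Lemma 2

(a) Let $U$ be the union of the required balls. The inequality $d_H(x,\Pi)\le r$ means that $\Pi\subset x^r$ and that $\mathcal H$ occurs. These events concern the disjoint sets $S\setminus x^r$ and $U$, both of finite measure. The formula follows.

Almost surely, no nonzero point of $\Pi$ lies on the countably many spheres of radius $r$ centered in $x$. Then $d_H(x,\Pi)=r$ requires a point $\xi\in x$ with $|\xi|=r$ whose open $r$-ball misses $\Pi$. That ball contains a truncated cone with vertex $0$, so it has infinite measure, and the event is null. Clearly $\mathbb P(\Pi=x)=0$ as well.

(b) The probability $\mathbb P(\mathcal H\mid\#(\Pi\cap B)=l)$ vanishes at $l=0$ and is nondecreasing in $l$. This gives the first claim.

By Mecke's formula, the conditional mean measure of $\Pi$ on $U$ has density $\mathbb P(\Pi\cup\{z\}\in\mathcal H)/\mathbb P(\mathcal H)$. The nonpivotal points contribute exactly $1$ to this density, so the measure equals $\mu|_U+\pi$. Harris' inequality gives
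$$\mathbb P(\mathcal H)\ge\mathbb P(\Pi\cup\{z\}\in\mathcal H)\prod_{\text{required }B\ni z}(1-e^{-\mu(B)}),$$
with equality if $z$ lies in a ball disjoint from the others. The remaining claims follow.

(c) Only the set $U'=U\cup(S\setminus x^r)$ matters. On it, the likelihood ratio of $\mu_\theta$ to $\mu$ is
$$\exp\Big(\theta\sum_{z\in\Pi\cap U'}h(z)-\int_{U'}(e^{\theta h}-1)\,d\mu\Big).$$
The logarithmic derivative in $\theta$ of the ball probability is therefore
$$\int h\,d(\mu_\theta|_U+\pi_\theta)-\int_{U'}h\,d\mu_\theta=-\Gamma_\theta(h;x,r),$$
which proves (3).

For the first bound in (4), apply Jensen's inequality conditionally on $B_H(x,r)$ and use $1-e^{-f}\ge f-f^2/2$. The second follows from (3), because the mass of $\pi_\theta$ is at most the number of required balls. ∎

### Two auxiliary lemmas

If $|\xi|>r$, all points of $B(\xi,r)$ have norm at most $2|\xi|$. Hence
$$\mu(B(\xi,r))\ge c\,e^{dg(\xi)}r^d. \tag{6}$$

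**Lemma 3.** *Let $r=e^{-\sigma}$ be small, $j\ge\sigma$ and $y=1+j-\sigma$. If $|\xi|>r$ and $B(\xi,r)$ meets $D_j$, then*
$$\mu(B(\xi,r))\ge c\,y\min\{y,\ell(\sigma)^{1/2}\}.$$
*All such $\xi$ lie in a bounded number of shells, with indices in $[\sigma-C,j+C]$.*

*Proof.* Take $z\in B(\xi,r)\cap D_j$. The last claim follows from $|\xi|\asymp\max(r,|z|)$.

If $|z|\ge r$, all points of the ball have norm at most $3|z|$. Its measure is then at least $ce^{d(j-\sigma)}\ge cy^2$.

Suppose $|z|<r$. The ball contains a cone with vertex $z$, fixed aperture and length $r$. At distance $u\in[|z|/2,r]$ from $z$, we have $\lambda\ge cu^{-d}\ell(\sigma)$. The measure is thus at least $c\ell(\sigma)(1+s(z)-\sigma)$. On the other hand,
$$y\le1+g(z)-\sigma\le C(1+s(z)-\sigma)+\log\ell(\sigma)\le C(1+s(z)-\sigma)\,\ell(\sigma)^{1/2}.\qquad∎$$

**Lemma 4.** *Put $a_i=i-\sqrt i$ if $\alpha=0$, and $a_i=i/3$ if $\alpha>0$. Almost surely, for all large $i$, every $\xi\in X$ with $g(\xi)<a_i$ is more than $2e^{-i}$ away from the rest of $X$.*

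*Proof.* By Mecke's formula, the expected number of exceptions is at most $Ce^{d(a_i-i)}\mu(g<a_i)$. We have $\mu(g<a_i)\le Ci^{1+\gamma}$ in the first case and $\mu(g<a_i)\le Ce^{da_i}$ in the second. The expectations are summable in both. ∎

### Proof of Proposition 1

Write $r_\pm=e^{-i\pm K}$ and $O=\{g<i'\}$. For $r\in J_i$, let $\omega_\xi$ be the uniform probability on $B(\xi,r)$, and put $h_r(\xi)=\int h\,d\omega_\xi$. Since $e^h-1=\int_0^1he^{\theta h}d\theta$, identity (3) gives
$$\log\frac{P_1(B_H(X,r))}{P_0(B_H(X,r))}-\Lambda_{i'}=\int_0^1\!\!\int h\,d\Delta\,d\theta+\sum_{\xi\in X\cap O}(h_r-h)(\xi), \tag{7}$$
where
$$\Delta=\pi_\theta-\sum_{\xi\in X\cap O}\omega_\xi+\mu_\theta|_{O\cap X^r}-\mu_\theta|_{S\setminus(O\cup X^r)}.$$
All bounds below are uniform in $r\in J_i$ and $\theta\in[0,1]$.

*Step 1: the density of $\Delta$.* By Lemma 2(b) and (6),
$$\Big|\frac{d\Delta}{d\mu}(z)\Big|\le\rho(z):=C\prod_{\xi\in X\cap B(z,r_+)}\big(1+Ce^{d(i-g(\xi))}\big).$$
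Since $\lambda_0\asymp e^{dg}$,
$$\mathbb E\rho(z)=C\exp\Big(C\int_{B(z,r_+)}e^{d(i-g)}d\mu\Big)\le C .$$

*Step 2: the mass of $\Delta$.* We define variables $N_j$, depending also on $i$, such that
$$|\Delta|(D_j)\le N_j,\qquad\mathbb EN_j\le Cm_je^{-c|j-i|}. \tag{8}$$

First let $j\le i'-2$, so that $D_j^*\subset O$. Call $\xi\in X\cap D_j^*$ *isolated* if no other point of $X$ is within $2r_+$. On $B(\xi,r)$, the relative oscillation of the intensity is $O(e^{j-i})$, and so is the mass $\mu_\theta(B(\xi,r))$. For isolated $\xi$, Lemma 2(b) therefore gives $d\pi_\theta/d\omega_\xi=1+O(e^{j-i})$ on this ball. Each nonisolated point accounts for pivotal mass at most $1$. We may take
$$N_j=C\sum_{\xi\in X\cap D_j^*}\big(e^{j-i}+\mathbf 1\{\xi\text{ is not isolated}\}\big),$$
and Mecke's formula bounds the mean.

Now let $j\ge i'-1$. The centers of required balls that meet $D_j$, for any $r\in J_i$, have norm comparable to $\max(e^{-i},|z|)$ with $z\in D_j$. They lie in a union $D_j'$ of boundedly many shells, with indices in $[i-C,j+C]$, so $\mu(D_j')\le Cm_j$. The second and third terms of $\Delta$ charge $D_j$ only when $j\le i'$, and then by at most $C\#(X\cap D'_j)$. By Lemmas 2(b) and 3 we may take
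$$N_j=Ce^{-c(j-i)}\#(X\cap D_j')+C\mu(D_j\setminus X^{r_-}).$$
A point $z$ lies outside $X^{r_-}$ with probability $\mathbf 1\{|z|>r_-\}e^{-\mu(B(z,r_-))}$. On $D_j$ this is at most $Ce^{-c(j-i)}$, again by Lemma 3. This proves (8).

Cauchy–Schwarz now gives
$$\int_{D_j}|h|\,d|\Delta|\le T_j:=\Big(N_j\int_{D_j}h^2\rho\,d\mu\Big)^{1/2},\qquad \mathbb ET_j\le Ce^{-c|j-i|}\sqrt{m_jv_j}.$$
With a small enough constant in the definition of $\hat v_i$, it also gives
$$\sum_je^{-c|j-i|}\sqrt{m_jv_j}\le Cb_i. \tag{9}$$

*Step 3: the last sum in (7).* Put $O'=O\cap\{g\ge\lceil i/2\rceil\}$ and $F(r)=\sum_{\xi\in X\cap O'}(h_r-h)(\xi)$. Ball averaging is symmetric away from the boundary of $S$, so
$$\mathbb EF(r)=\int h\,\zeta\,dz,\qquad \zeta=(\lambda_0\mathbf 1_{O'})_r-\lambda_0\mathbf 1_{O'} .$$
We have $|\zeta|\le C\lambda_0$, and $\zeta=0$ on $D_j$ for $j>i'$. On the other shells, $|\zeta|\le Ce^{j-i}\lambda_0$, except within distance $r$ of the two spheres bounding $O'$. By (1), the exceptional part of $D_j$ has $\mu$-measure at most $Cm_je^{j-i}$. Hence $\int_{D_j}|\zeta|\,dz\le Cm_je^{j-i}$. Cauchy–Schwarz and (9) give $|\mathbb EF(r)|\le Cb_i$.

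Let $f$ be either $h_r-h$ or $r\partial_rh_r$. The latter equals $d$ times the difference between the spherical mean and the ball mean of $h$. On $D_j\subset O'$, the gradient bound gives $|f|\le Ce^{j-i}$. Fubini's theorem gives $\int_{D_j}|f|\,d\mu\le C\int_{D_j^*}|h|\,d\mu$. Consequently $\int_{O'}f^2d\mu\le Cb_i$, by (9). For $\tilde F=F-\mathbb EF$ we obtain
$$\mathbb E\sup_{J_i}|\tilde F|\le\mathbb E|\tilde F(r_-)|+\int_{J_i}\mathbb E|r\tilde F'(r)|\,\frac{dr}r\le C\sqrt{b_i}.$$

*Step 4: conclusion.* The variable $W_i=\sum_{j\ge i/2}T_j+\sup_{J_i}|F|$ has the required mean and dependence. What remains of (7) concerns the shells with $j<i/2$. By Lemma 4, almost surely all points involved are isolated for large $i$. Their contribution is then at most $Ce^{-i/2}\#(X\cap\{g<i\})$, which tends to zero almost surely. ∎

### Proof of Proposition 2

Write $r=e^{-\sigma}$ and $\Gamma(f)=\Gamma(f;X,r)$. Put
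$$Z_j=\int\phi_j\,d\mu-\sum_{\xi\in X}\phi_j(\xi).$$
These variables are independent and centered, with variances at most $m_j$. Except with probability $C_Q\kappa(A)$, we have
$$\#(X\cap D_l)\le2m_l\quad\text{for all $l$ within distance $Q$ of $A$}, \tag{10}$$
$$\sup_n\Big|\sum_{j\in A,\ j\le n}\frac{\log j}{m_j}Z_j\Big|\le1. \tag{11}$$
This follows from the inequalities of Chebyshev and Kolmogorov. Assume both statements from now on.

*Step 1: outer shells.* Let $j\in A$ and $q=\sigma-j\ge q_0$. We use
$$\int_{S\setminus X^r}\phi_j\,d\mu\ge\int\phi_j\,d\mu-\sum_{\xi\in X}\int_{B(\xi,r)}\phi_j\,d\mu \tag{12}$$
and $\int\phi_j\,d\pi\le\sum_\xi\sup_{B(\xi,r)}\phi_j$. By (1), the oscillation of $\phi_j$ on these balls is at most $Cm_j^{-1/d}e^{-q}$. Thus
$$\Gamma(\phi_j)\ge Z_j-Cm_j\big(e^{-dq}+m_j^{-1/d}e^{-q}\big). \tag{13}$$

*Step 2: the main shell.* We show that, for large $j\in A$ and outside a further event of probability $C_Q/m_j$,
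$$\Gamma(\phi_j)\ge cm_je^{-dq}\qquad\text{for all }q=\sigma-j\in[q_0,Q], \tag{14}$$
with $c$ independent of $Q$.

Cover the corresponding radii by $C_Q$ intervals $[r_1,r_2]$ with $r_2^d=\frac98r_1^d$ and $r_2\le e^{-j-q_0}$. Fix one interval and put $u(z)=\mu(B(z,r_1))$. On $D_j^*$ we have $u\asymp e^{-dq}$, which is small because $q_0$ is large. Since $m_j\to\infty$, both $\phi_j$ and $\log\lambda_0$ oscillate by $o(1)$ on balls of radius $10r_2$ there, as $j\to\infty$.

Call $\xi,\xi'\in X$ a *pair* if $0<|\xi-\xi'|\le\frac32r_1$ and no third point lies within $2r_2$ of either. For $r\in[r_1,r_2]$, their balls $B,B'$ are disjoint from all other required balls. Moreover, $\mu(B\cap B')\ge cu(\xi)$ and $\mu(B\cup B')\le Cu(\xi)$. Given $\mathcal H$, the union therefore contains exactly one point with probability at least
$$\frac{\mu(B\cap B')}{\mu(B\cap B')+\sum_{l\ge2}\mu(B\cup B')^l/l!}\ge1-Cu(\xi).$$

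When we bound the pivotal points by summing over the required balls that contain exactly one point, this point is counted twice. We subtract the duplicate and use (12) and Lemma 2(b). Uniformly in $r\in[r_1,r_2]$, this gives $\Gamma(\phi_j)\ge\Theta-o(m_j)$, where
$$\Theta=\int\phi_j\,d\mu-\sum_{\xi\in X}\phi_j(\xi)\Big[\tfrac98u(\xi)+\beta(u(\xi))-\tfrac12\big(1-Cu(\xi)\big)\mathbf 1\{\xi\text{ is in a pair}\}\Big].$$

A point added at $z$ belongs to a pair with probability $u(z)[(3/2)^d+O(u)+o(1)]$. Also, $\beta(u)=1-u/2+O(u^2)$. Mecke's formula gives
$$\mathbb E\Theta=\int\phi_j\,u\Big[-\tfrac98+\tfrac12+\tfrac12\big(\tfrac32\big)^d+O(u)+o(1)\Big]d\mu\ge\tfrac1{10}\int\phi_j\,u\,d\mu\ge cm_je^{-dq}.$$

Adding a point $z$ changes $\Theta$ only if $z\in D_j^*$, and then by at most $C(1+\#(X\cap B(z,4r_2)))$. The Poincaré inequality gives $\operatorname{Var}\Theta\le Cm_j$. Chebyshev's inequality, applied to each of the intervals, proves (14). Summed over $j\in A$, the exceptional probabilities are at most $C_Q\kappa(A)$.

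*Step 3: inner shells.* Let $l\in A$ and $y=1+l-\sigma\ge Q^{2/3}$. If $\sigma\ge j_Q$ and $j_Q$ is large, then $\ell(\sigma)\ge Q^2$. Lemmas 2(b) and 3, with (10), give
$$\Gamma(\phi_l)\ge-\pi(D_l)\ge-Cm_l\exp(-cQ^{2/3}y). \tag{15}$$

*Step 4: summation.* Let $\sigma$ be favorable, with $j\in A$ and $q=\sigma-j\in[q_0,Q-Q^{2/3}]$. Apply (14) to $j$, and (13) with (11) to the smaller elements of $A$. Apply (15) to the larger elements $l$, for which $\log l\le y\log j$. We get
$$\Gamma(\psi_A)\ge(\log j)\Big[ce^{-dq}-Ce^{-d(q+Q)}-Cm_{\min A}^{-1/d}-Ce^{-cQ^{4/3}}\Big]-1 .$$
Choose $Q$ large, and then $j_Q$ large. The bracket is at least $\frac c2e^{-dQ}$, and the proposition follows. ∎

### Proof of Proposition 3

Lemma 2(a), Harris' inequality and (6) give a lower bound for ball probabilities. The disjoint balls of Lemma 4 give an upper bound. Almost surely, for large $i$,
$$e^{-C\mu(|z|>e^{-i})}\prod_{|\xi|>e^{-i}}c\min\{1,e^{d(g(\xi)-i)}\}\le P_a(B_H(X,e^{-i}))\le\prod_{g(\xi)<a_i}Ce^{d(g(\xi)-i)}. \tag{16}$$

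Let $\alpha>0$. By Poisson tail bounds, eventually $\#\{g(\xi)<i/3\}\ge e^{ci}$ and $\#\{|\xi|>e^{-i}\}\le e^{Ci}$. Then (16) gives $e^{ci}\le-\log P_0(B_H(X,e^{-i}))\le e^{Ci}$, which proves the last assertion.

Let $\alpha=0$. Poisson tail bounds give, almost surely for large $i$,
$$\#\{g(\xi)<i\}\asymp i^{1+\gamma},\qquad\#\{|\xi|>e^{-i}\}\le Ci^{1+\gamma},\qquad\#\{i-\sqrt i\le g(\xi)<i\}\le Ci^{\gamma+1/2}.$$
Hence (16) yields
$$\big|\log P_a(B_H(X,e^{-i}))+G(i)\big|\le Ci^{1+\gamma},\qquad\text{while}\qquad G(i+1)-G(i)\ge ci^{1+\gamma}.$$
Any $K$ with $c(K-1)>2C$ satisfies (a).

Next,
$$\frac{d}{d\sigma}\mathbb EG(\sigma)\asymp\sigma^{1+\gamma},\qquad\operatorname{Var}G(\sigma)\le C\sigma^{3+\gamma}. \tag{17}$$
Since $G$ is nondecreasing, Chebyshev's inequality at $\tau+Rw$ and at $\tau-Rw+1$ proves (b).

For (c), let $\Omega_t=\{\#\{g(\xi)<2\tau+1\}\le C\tau^{1+\gamma}\}$. On this event, $I_t=i$ forces $G(i)$ into a fixed interval of length $C\tau^{1+\gamma}$. Given $X\cap\{g\ge i/3\}$, the variable $G(i)$ is a constant plus $d\sum_{g(\xi)<i/3}(i-g(\xi))$. This sum has variance of order $\tau^{3+\gamma}$ and terms of order $\tau$. By Berry–Esseen, the conditional probability is at most
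$$C\tau^{(\gamma-1)/2}+C\tau^{-(1+\gamma)/2}.$$
This proves (c) for $\gamma\le1$. For $\gamma>1$ it is trivial, since $w=1$. ∎

### Proof of Theorem 1(a)

Here $m_j\asymp1$. Take $K=1$ and put $\bar h_j=\sup_{D_j^*}|h|$. After rescaling $D_j^*$ to unit size, $h$ is uniformly bounded and Lipschitz. Therefore
$$\bar h_j^{\,d+2}\le C(v_{j-1}+v_j+v_{j+1}).$$

The variables $N_j$ in (8) have uniformly bounded moments of every order. By Cauchy–Schwarz, $\mathbb EN_j^p\le(\mathbb EN_j\,\mathbb EN_j^{2p-1})^{1/2}\le Ce^{-c|j-i|}$ for each fixed $p\ge1$. For $j<i'$, we have on $D_j$
$$|h_r-h|\le\min\{2\bar h_j,Ce^{j-i}\}\le C\bar h_j^{1/2}e^{(j-i)/2}.$$
Take $p=2(d+2)$. Applying Minkowski's inequality to (7), and then Jensen's inequality, gives
$$\mathbb E\mathcal E_i^p\le C\Big(\sum_je^{-c|j-i|}\bar h_j^{1/2}\Big)^p\le C\sum_je^{-c|j-i|}v_j .$$

Since $v_j\le C$, we have $1+V_{j+1}\le C(1+|j-i|)(1+V_{i'})$. Hence
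$$\sum_i\mathbb E\Big(\frac{\mathcal E_i}{1+V_{i'}}\Big)^p\le C\sum_j\frac{v_j}{(1+V_{j+1})^2}<\infty .$$
So $\mathcal E_i=o(1+V_{i'})$ almost surely. Write $B=B_H(x,r)$. By Lemma 1, for $P_0$-almost every $x$,
$$P_1(B)/P_0(B)\to\mathcal L(x)\qquad\text{as }r\to0. \tag{18}$$

We claim that the total variation measure satisfies $|P_1-\mathcal L(x)P_0|(B)=o(P_0(B))$. In the singular case this is (18). In the equivalent case, apply (18) also to the intensity $\sqrt{\lambda_0\lambda_1}$, whose likelihood ratio is a constant multiple of $\sqrt{\mathcal L}$. The $P_0$-averages over $B$ of $\mathcal L$ and of $\sqrt{\mathcal L}$ then converge to their values at $x$. The average of $(\sqrt{\mathcal L}-\sqrt{\mathcal L(x)})^2$ thus tends to zero, and Cauchy–Schwarz proves the claim.

Let $\mathcal L_b$ be the density $\mathcal L$ for class $b$, so that $\eta_a=p_a\mathcal L_a/\sum_bp_b\mathcal L_b$ almost surely under $P_0$. The integral in (2) equals $|p_aP_a-\eta_a(x)P|(B)$, which is at most
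$$\sum_b|P_b-\mathcal L_b(x)P_0|(B)=o(P(B)).$$
Any class can play the role of class $0$, so (2) holds. ∎

### Proof of Theorems 2(a) and 3(a)

Take $K$ as in Proposition 3(a), valid for every choice of the true class. Put
$$\delta_{01}(t)=\mathbb E\min\Big\{1,\frac{\mathcal E_{I_t}}{1+V_{I_t-K-q_0}}\Big\},$$
and let $\delta(t)$ be the sum of these quantities over all ordered pairs of classes.

*Step 1: reduction.* Suppose that $t_n\to\infty$, $\delta(t_n)\to0$, $k_n\to\infty$ and $\log(n/k_n)-t_n$ is bounded. We show that the $k_n$-NN rule is consistent.

By Lemma 1, the ratio $P_1(B_H(X,r))/P_0(B_H(X,r))$ tends to $\mathcal L(X)$ in $P_0$-probability, uniformly in $r\in J_{I_{t_n}}$. The same holds for every pair of classes. Thus $\eta_a(X,r)\to\eta_a(X)$ in probability, uniformly over those radii.

Let $d_{(k)}$ be the distance from $X$ to its $k$-th neighbor. By Proposition 3(a) and binomial tail bounds, $d_{(k_n+1)}\in J_{I_{t_n}}$ with probability tending to one. There are no distance ties. So, given $X$ and $d_{(k_n+1)}$, the label counts among the $k_n$ neighbors are multinomial with probabilities $\eta_a(X,d_{(k_n+1)})$. The vote proportions therefore converge in probability to $\eta_a(X)$, which implies consistency.

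*Step 2: averaging over the radius.* Put $y_i=\mathbb E\min\{1,W_i/(1+V_{i'})\}$. The variable $W_i$ depends only on $X\cap\{g\ge i/3\}$. Propositions 1, 3(b) and 3(c) therefore give, for fixed $R\ge2$,
$$\delta_{01}(t)\le\frac C{R^2}+o(1)+\frac Cw\sum_{|i-\tau|\le Rw}y_i. \tag{19}$$

*Step 3: few scales are corrupted.* We claim that
$$\sum_{N\le i\le2N}y_i^4=o(N^\gamma)+O(\log N). \tag{20}$$
By Proposition 1,
$$y_i^4\le C\min\Big\{1,\frac{i^\gamma\hat v_i}{(1+V_{i'})^2}\Big\}.$$
Put $\hat V_i=1+\sum_{0\le l\le i}\hat v_l$. Exchanging sums shows that $\hat V_i\le C(1+V_{i'}+\hat v_i)$. Also, $\hat V_{2N}\le CN^{1+\gamma}$.

If $\hat v_i\le1+V_{i'}$, then $y_i^4\le Ci^\gamma\hat v_i/\hat V_i^2$. The series $\sum_i\hat v_i/\hat V_i^2$ converges, so these indices contribute $o(N^\gamma)$.

At any other index, $\hat v_i\ge c\hat V_i$, and hence $\hat V_i\ge(1+c)\hat V_{i-1}$. There are $O(\log N)$ such indices up to $2N$. This proves (20).

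*Step 4: the case $\gamma\le1/3$.* By Hölder's inequality and (20), the last term in (19) is at most
$$CR^{3/4}\Big(\frac{o(\tau^\gamma)+O(\log\tau)}{\tau^{(1-\gamma)/2}}\Big)^{1/4}.$$
This tends to zero because $\gamma\le(1-\gamma)/2$. Letting $R\to\infty$ gives $\delta(t)\to0$. Step 1, with $t_n=\log(n/k_n)$, proves Theorem 2(a).

*Step 5: the case $\gamma\le1$.* Average (19) over $t\in[T,3T/2]$. By (17), on this interval $\tau\asymp N:=T^{1/(2+\gamma)}$ and $dt/T\asymp d\tau/N$. The average of the last term is at most
$$\frac{CR}N\sum_{cN\le i\le CN}y_i .$$
This tends to zero by Hölder's inequality and (20). Hence the average of $\delta$ over $[T,3T/2]$ tends to zero.

We can thus choose $t_n\in[\frac12\log n,\frac34\log n]$ with $\delta(t_n)\to0$. By Step 1, the rule with $k_n=\lfloor ne^{-t_n}\rfloor\le\bar k_n$ is consistent. Hoeffding's inequality on the validation sample gives
$$\mathbb EL_n(\hat k)\le\mathbb EL_n(k_n)+C\sqrt{\log n/n},$$
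which proves Theorem 3(a). ∎

### Proof of Theorems 1(b) and 2(b)

Both statements follow from one construction.

**Lemma 5.** *Let $(\alpha,\gamma)\ne(0,0)$, and let $\sigma_t=\sigma_t(X)$ be real random variables. Suppose there are deterministic intervals $\Sigma_t$ with integer endpoints such that, as $t\to\infty$,*
$$\min\Sigma_t\to\infty,\qquad\kappa(\Sigma_t)\to0,\qquad P_0(\sigma_t\in\Sigma_t)\to1 .$$
*Then there are $t_\nu\ge\nu$ and $\lambda_1\in\mathcal I(\alpha,\gamma)$, with $\lambda_1/\lambda_0\to1$ at the origin and $P_1\perp P_0$, such that the balls $B_\nu=B_H(X,e^{-\sigma_{t_\nu}})$ satisfy*
$$P_0\big(P_1(B_\nu)\ge e^{\nu-1}P_0(B_\nu)\big)\ge1-3/\nu .$$
*Each $t_\nu$ may be taken from any prescribed unbounded set.*

*Proof.* We construct smooth functions $0=f_0\le f_1\le\cdots$, each vanishing near the origin, and numbers $\varepsilon_\nu>0$, starting from $\varepsilon_1=1$.

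At step $\nu$, first choose $\zeta_\nu=c\varepsilon_\nu\sum_{j\le N}\phi_j$ so that $\|\zeta_\nu\|_*\le\varepsilon_\nu$ and $\int\zeta_\nu^2d\mu\ge1$. This is possible for small $c$ and large $N$. Then choose $Q$ as in Proposition 2, with $(q_0+Q^{2/3}+1)/Q<1/\nu$.

Split the integers in $[\min\Sigma_t-Q,\max\Sigma_t]$ into their $Q$ residue classes. Every $\sigma\in\Sigma_t$ is favorable for all but at most $q_0+Q^{2/3}+1$ of these progressions. By averaging, there is a deterministic progression $A_t$ for which $\sigma_t$ is favorable with probability at least $1-1/\nu-o(1)$. By (1), $\kappa(A_t)\to0$.

Put $f_\nu=f_{\nu-1}+\zeta_\nu+\psi_{A_t}$. For a bounded function $f\ge0$ that vanishes near the origin, $\Gamma(f;X,r)$ is bounded below as $r\to0$, because boundedly many required balls meet its support. This applies to $f_{\nu-1}+\zeta_\nu$. By Proposition 2 and (5), every sufficiently large $t=t_\nu$ gives $\|\psi_{A_t}\|_*\le\varepsilon_\nu$ and
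$$P_0\Big(\Gamma(f_\nu;X,e^{-\sigma_{t_\nu}})-\tfrac12\int f_\nu^2d\mu\ge\nu\Big)\ge1-2/\nu .$$
Finally, choose $\varepsilon_{\nu+1}\le\varepsilon_\nu/2$ so that
$$P_0\big(4\varepsilon_{\nu+1}\,\#\{\xi\in X:|\xi|>e^{-\sigma_{t_\nu}}\}>1\big)\le1/\nu .$$

The functions $f_\nu$ converge in $\|\cdot\|_*$ to a function $f$ that tends to zero at the origin. We have $0\le f-f_\nu\le4\varepsilon_{\nu+1}$ and $\int f^2d\mu\ge\sum_\nu\int\zeta_\nu^2d\mu=\infty$. Put $\lambda_1=e^{-f}\lambda_0$. Then $P_1\perp P_0$ by Lemma 1.

To obtain the inequality, use the first bound in (4) to pass from $\lambda_0$ to $e^{-f_\nu}\lambda_0$. Use the second to pass from $e^{-f_\nu}\lambda_0$ to $\lambda_1$. ∎

For Theorem 1(b), take $\sigma_t=\lfloor t\rfloor$ and $\Sigma_t=\{\lfloor t\rfloor\}$. The hypotheses hold because $(\log j)^2/m_j\to0$.

For Theorem 2(b), let $e^{-\sigma_t}$ be the smallest radius with $P_0(B_H(X,e^{-\sigma_t}))=e^{-t}$. It exists by Lemma 2(a). Proposition 3 supplies the intervals $\Sigma_t$, after rounding their endpoints. If $\alpha>0$, take $[c\log t,C\log t]$, and then $\kappa(\Sigma_t)\to0$ because $m_j$ grows exponentially. If $\alpha=0$ and $\gamma>1/3$, take $[\tau-w\log\tau,\tau+w\log\tau]$, for which
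$$\kappa(\Sigma_t)\le Cw\,\tau^{-\gamma}(\log\tau)^3\to0 .$$

Let $k_n=o(n)$ be nondecreasing, and let $n=n_\nu$ be the first integer with $n/k_n\ge e^{t_\nu}/\nu$. Since $n/k_n\le2(n-1)/k_{n-1}$, for large $\nu$ we have
$$k_n/\nu\le ne^{-t_\nu}\le2k_n/\nu. \tag{21}$$
If the sequence $k_n$ is fixed beforehand, we obtain (21) without monotonicity by choosing $t_\nu$ among the numbers $\log(\nu n/k_n)$.

Condition on a pattern $X$ satisfying the inequality of Lemma 5. The number of training patterns of class $0$ in $B_\nu$ has mean at most $2k_n/\nu$. The number of class $1$ is binomial with mean at least $p_1e^{\nu-1}k_n/\nu$. With probability tending to one, the first is less than $k_n/2$ and the second is at least $k_n$. All $k_n$ neighbors then lie in $B_\nu$, and the vote is $1$. Hence $\liminf_\nu\mathbb EL_{n_\nu}(k_{n_\nu})\ge p_0$. ∎

### Proof of Theorem 3(b)

Now $\alpha>0$ or $\gamma>1$, so $\kappa([3,\infty))<\infty$. Choose a smooth $\zeta\ge0$ that vanishes near the origin and equals $1$ on a set $D$ of large $\mu$-measure. Take a large even $Q$ with $q_0+Q^{2/3}<Q/2$. Let $A_1$ and $A_2$ be infinite progressions with residues $0$ and $Q/2$ modulo $Q$, starting beyond the support of $\zeta$. Every large $\sigma$ is favorable for at least one of them. Define
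$$\lambda_a=\exp(-a\zeta-\psi_{A_a})\,\lambda_0,\qquad a=1,2 .$$
Under class $a$, the count in $D$ is Poisson with mean $e^{-a}\mu(D)$. Thus $L^*<\epsilon$ if $\mu(D)$ is large enough.

Apply Proposition 2 to the tails $A_a\cap[N,\infty)$. Their values of $\kappa$ tend to zero, so almost surely its conclusion holds for some $N$. The remaining part of $a\zeta+\psi_{A_a}$ vanishes near the origin, so its contribution to $\Gamma$ is bounded below as $r\to0$. By (4) and (5), for $P_0$-almost every $x$,
$$\max_{a=1,2}\frac{P_a(B_H(x,r))}{P_0(B_H(x,r))}\to\infty,\qquad\text{and hence}\qquad\eta_0(x,r)\to0 .$$

Fix such an $x$ and a number $0<\varepsilon<1/12$. Choose $r_0$ with $\eta_0(x,r)\le\varepsilon$ for all $r\le r_0$. Since $\bar k_n=o(n)$, we have $d_{(2\bar k_n+1)}\le r_0$ with probability tending to one.

Suppose class $0$ wins the vote for some $k\le\bar k_n$. It then has at least $k/3$ of those votes. So it has at least $2^l/6$ of the $2^l$ nearest neighbors, where $k\le2^l<2k$. Given a value $d_{(2^l+1)}\le r_0$, this count is binomial with success probability at most $\varepsilon$. Chebyshev's inequality bounds the probability of reaching $2^l/6$ by $144\,\varepsilon\,2^{-l}$.

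Summing over $l$, the probability that some $k\le\bar k_n$ classifies $x$ correctly has upper limit at most $288\,\varepsilon$. Let $\varepsilon\to0$ and integrate over $x$ by dominated convergence. ∎

## References

Brown, M. (1971). Discrimination of Poisson processes. *Ann. Math. Statist.* 42.

Cérou, F., Guyader, A. (2006). Nearest neighbor classification in infinite dimension. *ESAIM Probab. Stat.* 10.

Cholaquidis, A., Forzani, L., Llop, P., Moreno, L. (2015). On the classification problem for Poisson point processes. arXiv:1512.06809.

Collins, B., Kumari, S., Pestov, V. G. (2020). Universal consistency of the $k$-NN rule in metric spaces and Nagata dimension. arXiv:2003.00894.

Dereich, S., Lifshits, M. (2005). Probabilities of randomly centered small balls and quantization in Banach spaces. *Ann. Probab.* 33.

Forzani, L., Fraiman, R., Llop, P. (2012). Consistent nonparametric regression for functional data under the Stone–Besicovitch conditions. *IEEE Trans. Inform. Theory* 58.

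Györfi, L., Pestov, V. G., Walk, H., Weiss, R. (2026). On $k$-nearest-neighbor regression in metric spaces. arXiv:2610.41896.

Hall, P., Marron, J. S., Neeman, A. (2005). Geometric representation of high dimension, low sample size data. *J. R. Stat. Soc. B* 67.

Hanneke, S., Kontorovich, A., Sabato, S., Weiss, R. (2021). Universal Bayes consistency in metric spaces. *Ann. Statist.* 49.

Last, G., Penrose, M. (2017). *Lectures on the Poisson Process.* Cambridge University Press.

Leskelä, L. (2024). Information divergences and likelihood ratios of Poisson processes and point patterns. arXiv:2404.00294.

Pestov, V. G. (2026). Universal consistency of the $k$-NN rule in metric spaces and Nagata dimension. III. arXiv:2512.17058, version of June 2026.

Preiss, D. (1979). Invalid Vitali theorems. *Abstracta, 7th Winter School on Abstract Analysis.*

Wang, Z., Yu, J., Zhang, F., Zhang, X., Zhao, S. (2026). The Lebesgue differentiation theorem in infinite dimensions. arXiv:2612.15441.
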